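\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{propos}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pf}{\noindent\emph{\textbf{Proof}:} }
\newcommand{\fin}{\hfill$\blacksquare$\par\smallskip}
\newcommand{\head}[1]{\textup{\textbf{(#1)}}}
\allowdisplaybreaks

\title{\LARGE \bf Asymptotically Optimal Reconstruction of Identifiable Faults\\ in Nonlinear Systems without a Fault Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that optimal fault reconstruction can be approached without a model of the fault. We consider a known nonlinear plant, measured in white Gaussian noise that is independent of its trajectory, and use the time-averaged mean-square error. Take any locally Lipschitz plant with bounded states and with bounded, rate-limited inputs and faults. We prove that every countable family of causal fault estimators is asymptotically matched by a single estimator if and only if the complete noise-free record determines the fault up to a signal of zero mean power. For linear systems with a globally Lipschitz nonlinearity, under a detectability assumption, we give the exact condition for the whole Lipschitz class. There, states and faults may be unbounded if some derivative of the fault is bounded. Under these conditions, one estimator attains in every bounded stationary regime the error of the optimal nonlinear filter that knows the law of the fault. Its error tends to zero for every admissible fault of zero entropy. No matching or minimum-phase condition is needed. Finally, under a frequency-domain condition on the Lipschitz class, the price of selecting among finitely many estimators decays like a power of the logarithm of the horizon, and a scalar example shows that logarithmic decay is unavoidable.
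\end{abstract}

\section{INTRODUCTION}

Predictive maintenance depends on knowing how large a fault is and how it will evolve. Observers that supply this information usually contain a model of the fault, such as a constant, a chain of integrators, an oscillator, or a stochastic process. The model decides how noise is traded against tracking error, and for linear observers an internal model is tied to asymptotic exactness \cite{trumpf}. The fault, however, is the part of the system about which least is known. It is also never measured, so a designer who runs two observers side by side cannot see which one is more accurate. This raises a basic question: how much accuracy is necessarily lost by not knowing the right fault model?

In \cite{source}, Ghanipoor \emph{et al.} augment a Lipschitz nonlinear plant with an ultra-local fault model, a chain of $r$ integrators, and compute an observer by semidefinite programming. Whereas schemes such as \cite{zhu} guarantee a bounded error, this observer is asymptotically exact for polynomial faults of degree less than $r$. The authors note that the best $r$ depends on the frequency content of the fault. In \cite{journal}, they add disturbances and measurement noise, and exactness is guaranteed when these are absent. Sliding-mode observers \cite{fridman} and unknown-input normal forms \cite{martinelli} dispense with a fault model by exploiting the differential structure of the plant. Their exactness is a property of noise-free measurements.

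The corresponding question has a long history in statistics and information theory, starting with Robbins \cite{robbins}. Universal causal filters are known for finite alphabets and invertible channels that are memoryless or have a restricted form of memory \cite{weissman,moon,yan}. Bounded real signals and memoryless channels are treated noncausally in \cite{siva}, and minimax filtering of a signal observed directly in white noise is studied in \cite{no}. The link between perfect filtering and zero entropy goes back to Furstenberg \cite{furstenberg}. McGoff and Nobel \cite{mcgoff} prove that least-squares fitting of a zero-entropy family of dynamical models is consistent, and that it can fail for a family of positive entropy. In fault reconstruction the channel is the plant. It is nonlinear, it has a hidden state and a control input, it may be unstable or chaotic, and it may have no stable causal inverse. The results above do not cover this situation.

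We answer the question for the time-averaged mean-square error under white Gaussian sensor noise. We treat general nonlinear plants with bounded, rate-limited signals, and the class of \cite{source} with possibly unbounded signals under a detectability assumption.
\begin{enumerate}
\item Every countable family of estimators can be asymptotically matched by one estimator if and only if the fault is identifiable from the complete noise-free record (Theorem~\ref{th:main}). For the class of \cite{source}, the equivalence concerns all nonlinearities with a given Lipschitz constant.
\item Under this condition, one estimator attains the optimal filtering error in every bounded stationary regime. Its error vanishes for all admissible faults of zero entropy, although the noise persists and the state may be chaotic (Theorem~\ref{th:opt}).
\item Under a frequency-domain condition on the class of \cite{source}, the excess error over a finite family on a horizon $T$ can be made $O((\log T)^{-\gamma})$ for some $\gamma>0$. For a scalar plant and two estimators, it can be forced to be of order at least $(\log\log T/\log T)^2$ (Theorem~\ref{th:rate}).
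\end{enumerate}
All three results also hold for forecasts with a fixed lead time.

The strategy of estimating each competitor's loss and then combining the competitors is taken from \cite{weissman}. We also use deconvolution kernels \cite{stefanski} and exponential weights \cite{cbl}. The new step is a bounded and nearly unbiased statistic for the unobservable error of an \emph{arbitrary} fault estimator, built from qualitative identifiability alone. The plant must be known exactly, and the input must not depend on the sensor noise. We make no claim of computational efficiency.

\textbf{Notation:} We write $\R^+=[0,\infty)$ and $\|\cdot\|$ for the Euclidean norm. For a signal, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the $\mathcal L_2$ and supremum norms on its interval of definition. A signal $f$ has \emph{zero mean power} if $\frac1T\int_0^T\|f\|^2dt\to0$. A \emph{sampler} of dimension $N$ on $[0,h]$ is a map $\mu(y)=\text{col}[\int_0^h\phi_l^Ty\,dt]_{l\le N}$, where the $\phi_l$ are orthonormal step functions. The sampler formed by the first $j$ elements of a vector Haar basis is $\mu^{(j)}$. The letters $c$ and $p$ denote positive constants that may change from line to line. They may depend on the plant and on the parameters $\sigma,\tau,r$ below.

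\section{Problem Formulation}

Consider a plant with state $x\in\R^n$, known input $u\in\R^l$, unknown fault $f\in\R^{n_f}$, and noise-free output $y\in\R^m$. The sensors deliver
\begin{equation}\label{eq:noise}
Y(t)=\int_0^ty(s)\,ds+\sigma W(t),
\end{equation}
where $W$ is a standard Wiener process and $\sigma>0$ is known. A \emph{scenario} is a solution $(u,x,f)$ of the plant on $\R^+$, deterministic or random, that is independent of $W$ and has some \emph{level} $r\in\{1,2,\ldots\}$ in the sense defined next. The level is deterministic and unknown. A scenario of level $r$ also has every higher level.

\subsection{Two Classes of Plants}

\emph{Case G (general plants).} The plant is
\begin{equation}\label{eq:general}
\dot x=\Phi(x,u,f),\qquad y=\Psi(x,u,f),
\end{equation}
with $\Phi$ and $\Psi$ locally Lipschitz. A scenario has level $r$ if $u,x,f$ are bounded by $r$ and $u,f$ are $r$-Lipschitz in time.

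\emph{Case L (the class of \cite{source}).} The plant is
\begin{equation}\label{eq:lure}
\left\{\begin{aligned}
\dot x&=Ax+Bu+Sg(Vx,u,t)+F_xf,\\
y&=Cx+F_yf.
\end{aligned}\right.
\end{equation}
The function $g$ is \emph{admissible}: it is Borel and $\alpha$-Lipschitz in its first argument, and $g(0,\cdot,\cdot)$ is locally bounded. A scenario has level $r$ if $u$ is continuous and, for some $1\le k\le r$, the derivative $f^{(k-1)}$ is $r$-Lipschitz and $\text{col}[x,f,\ldots,f^{(k-1)}]$ has norm at most $r$ at $t=0$. Thus $u,x,f$ may be unbounded, and polynomial faults of every degree are allowed.

The difference of two solutions of \eqref{eq:lure} with a common input satisfies, for a measurable $w$,
\begin{equation}\label{eq:diff}
\dot x=Ax+Sw+F_xf,\qquad \|w\|\le\alpha\|Vx\|.
\end{equation}
A solution of \eqref{eq:diff} on $\R^+$ is \emph{hidden} if $Cx+F_yf\equiv0$.

\begin{assumption}\label{as:det}\head{Detectability, Case L Only}
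Every hidden solution with $f\equiv0$ satisfies $x(t)\to0$.
\end{assumption}

\begin{assumption}\label{as:id}\head{Identifiability}
In Case G, the faults of any two deterministic scenarios with the same $u$ and $y$ differ by a signal of zero mean power. In Case L, $f$ has zero mean power in every hidden solution for which $x$ and $f$ are bounded and $f$ is Lipschitz.
\end{assumption}

Assumption~\ref{as:id} involves no noise, no causality, and no quantitative bound.

\subsection{Fault Estimators}

Fix a lead time $\tau\ge0$; the value $\tau=0$ gives reconstruction and $\tau>0$ gives forecasting. An \emph{estimator} is a Borel map $(t,u,Y)\mapsto\hat f(t)$ that depends only on the restriction of the data $(u,Y)$ to $[0,t-\tau]$. Its error in a given scenario is
\begin{equation*}
\J_T(\hat f):=\frac1T\int_0^T\E\|\hat f(t)-f(t)\|^2dt.
\end{equation*}

\begin{problem}\label{pr}\head{Universal Fault Reconstruction}
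For every sequence of estimators $\hat f_1,\hat f_2,\ldots$, find an estimator $\hat f$ such that, in every scenario and for every $i$,
\begin{equation}\label{eq:goal}
\J_T(\hat f)\le\J_T(\hat f_i)+o(1)\quad\text{as }T\to\infty.
\end{equation}
\end{problem}

For example, the sequence may list the ultra-local observers of all orders with all rational gains, fed by low-pass filtered measurements. Then \eqref{eq:goal} asks for the accuracy of the best order and gains for the fault that actually occurs.

\section{Solution to Problem 1}

\subsection{A Frequency-Domain Condition}

We begin with a test for Assumption~\ref{as:id} in Case L.

\begin{definition}\label{def:freq}\head{Frequency Condition}
The frequency condition holds if, for every $\omega\in\R$, the only complex solution of
\begin{gather*}
\mathrm i\omega\mathsf x=A\mathsf x+S\mathsf w+F_x\mathsf f,\qquad C\mathsf x+F_y\mathsf f=0,\\
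\|\mathsf w\|\le\alpha\|V\mathsf x\|
\end{gather*}
is $(\mathsf x,\mathsf w,\mathsf f)=0$.
\end{definition}

\begin{propos}\label{prop:freq}\head{Quantitative Identifiability}
Under the frequency condition there are $c,\gamma>0$ with the following property. If $h\ge2$ and a solution of \eqref{eq:diff} on $[0,h]$ has $x,f$ bounded by $b$ and $f$ $b$-Lipschitz, then
\begin{equation}\label{eq:quant}
h^{-1/2}\|f\|_2\le ch^{-\gamma}\big(b+\|Cx+F_yf\|_2\big).
\end{equation}
In particular, Assumption~\ref{as:id} holds.
\end{propos}
\pf See Appendix~\ref{ap:freq}.\fin

\begin{remark}\head{Relation to Known Conditions}
Feasibility of the stability LMI in \cite[Prop.~1]{source} implies Assumption~\ref{as:det}. In the notation of that paper, a hidden solution with $f\equiv0$ gives $e=\text{\rm col}[x,0]$ with $C_ae=0$. Hence $\dot e=M\dot e=Ne+MS_aw$ and $\|w\|\le\alpha\|(V_a-JC_a)e\|$, so the quadratic Lyapunov function decays exponentially.

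For linear plants ($S=0$, $V=0$), Assumption~\ref{as:det} is detectability of $(A,C)$. The frequency condition says that the Rosenbrock matrix has full column rank on the imaginary axis. It is then also necessary for Assumption~\ref{as:id}, since a kernel vector yields a nonzero constant or sinusoidal hidden fault.
\end{remark}

\subsection{Candidate Trajectories}

The next lemma collects all that we need from the plant. On a long block, finitely many linear functionals of the noise-free output nearly determine the fault.

\begin{lemma}\label{lem:cand}\head{Candidate Sets}
Let Assumptions~\ref{as:det} and~\ref{as:id} hold and fix $r$.

\textup{(a)} For each $s\ge0$ there is a polynomial $P_s$ of degree less than $r$, determined by the data up to time $s$, with $P_0=0$. In every scenario of level $r$ and for all $H\ge0$,
\begin{equation}\label{eq:coarse}
\E\sup_{0\le t\le H}\|f(s+t)-P_s(t)\|^4\le c(1+H)^{4r}.
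\end{equation}

\textup{(b)} For each $\delta\in(0,1)$ there are $h\ge1/\delta$, $\Lambda\ge1$, a sampler $\mu$ of some dimension $N$ on $[0,h]$, and sets $\Theta_s$, $s\ge0$, of pairs of continuous functions on $[0,h]$, as follows. The set $\Theta_s$ is determined by $Y|_{[0,s]}$ and $u|_{[0,s+h]}$. In every scenario of level $r$, it contains the true segment $(y,f)(s+\cdot)$ with probability at least $1-\delta$. Any two of its members satisfy
\begin{equation}\label{eq:block}
\frac1h\int_0^h\|f-f'\|dt+\|y-y'\|_2\le\delta+\Lambda\|\mu(y-y')\|.
\end{equation}
When nonempty, $\Theta_s$ has a dense sequence of members that are Borel functions of these data.

\textup{(c)} In Case L, under the frequency condition, one can take $h,\Lambda,N\le c\delta^{-p}$.
\end{lemma}
\pf See Appendix~\ref{ap:cand}.\fin

\subsection{Selection among Estimators}

Applying a nonlinear inverse to noisy data produces a bias that averaging does not remove. We correct it with a deconvolution kernel, as in \cite{stefanski}.

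\begin{lemma}\label{lem:dec}\head{Deconvolution}
Given $N$, $L>0$ and $\epsilon>0$, there is an integrable $k^\sharp:\R^N\to\R$ with the following property. For every $L$-Lipschitz $\psi:\R^N\to[0,M]$, the function $\tilde\psi:=\psi*k^\sharp$ satisfies
\begin{equation}\label{eq:size}
|\tilde\psi|\le M':=M\exp\big(cN(1+NL^2/\epsilon^2)\big).
\end{equation}
Moreover, for standard normal $\xi$ and every $v$, the mean $\E\tilde\psi(v+\sigma\xi)$ lies in $[0,M]$ and within $\epsilon$ of $\psi(v)$.
\end{lemma}
\pf Fix an even Schwartz probability density $k_1$ on $\R$ whose characteristic function $\varphi$ vanishes outside $[-1,1]$, and let $c_0^2$ be its variance. Put $\Omega=c_0L\sqrt N/\epsilon$ and $k(v)=\prod_l\Omega k_1(\Omega v_l)$. Since $\int\|v\|k(v)dv\le\epsilon/L$, the function $\psi*k$ takes values in $[0,M]$ and is within $\epsilon$ of $\psi$.

Let $k_1^\sharp$ have Fourier transform $\varphi(\omega)e^{\sigma^2\Omega^2\omega^2/2}$, and put $k^\sharp(v)=\prod_l\Omega k_1^\sharp(\Omega v_l)$. The convolution of $k^\sharp$ with the density of $\sigma\xi$ is $k$, so $\E\tilde\psi(v+\sigma\xi)=(\psi*k)(v)$. Finally, $\int|k_1^\sharp|$ is at most a constant times the sum of the $\mathcal L_2$ norms of its transform and of the derivative of its transform. Hence $\int|k_1^\sharp|\le ce^{\sigma^2\Omega^2}$, which gives \eqref{eq:size}.\fin

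Let $\F_t$ be the $\sigma$-field generated by the \emph{entire} scenario and by $W|_{[0,t]}$.

\begin{propos}\label{prop:oracle}\head{Oracle Inequality}
Let Assumptions~\ref{as:det} and~\ref{as:id} hold. For every $r$ and $\epsilon\in(0,1)$ there is $\Gamma=\Gamma(r,\epsilon)$ with the following property. For any $a\ge0$ and any estimators $\hat f_1,\ldots,\hat f_K$, some estimator $\hat f$ satisfies
\begin{align}
\E\int_a^b\|\hat f-f\|^2dt\le{}&\E\int_a^b\min\{\|\hat f_\iota-f\|^2,\Gamma\}dt\nonumber\\
&+\epsilon(b-a)+\Gamma(1+\log K)\label{eq:oracle}
\end{align}
in every scenario of level $r$, for all $b\ge a$ and all $\F_a$-measurable indices $\iota$. In Case L, under the frequency condition, $\Gamma\le\exp(c\epsilon^{-p})$.
\end{propos}
\pf We prove \eqref{eq:oracle} with $9\epsilon$ in place of $\epsilon$, which suffices.

\emph{Step 1: bounded losses.} Put $f_0(t)=P_{t-\tau}(\tau)$ for $t\ge\tau$ and $f_0(t)=0$ for $t<\tau$. By \eqref{eq:coarse}, $\E\|f_0(t)-f(t)\|^4\le\kappa$ for a constant $\kappa\ge1$. Set
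\begin{equation*}
R^2=4\kappa/\epsilon,\qquad M=4R^2,\qquad \ell(v)=\min\{\|v\|^2,M\}.
\end{equation*}
Let $\bar f_i(t)$ be the projection of $\hat f_i(t)$ onto the ball of radius $R$ about $f_0(t)$. Distinguishing whether this ball contains $f(t)$, we obtain
\begin{equation}\label{eq:clip}
\|\bar f_i-f\|^2\le\ell(\hat f_i-f)+4\|f_0-f\|^2\mathbf 1_{\{\|f_0-f\|>R\}}.
\end{equation}
The last term has mean at most $4\kappa/R^2=\epsilon$.

Put $L_0=4R+M/(2\sigma)$, and apply Lemma~\ref{lem:cand}(b) with $\delta=\epsilon/(L_0+M(1+\tau))$. Define $t_k=a+kh$ and the unobservable losses
\begin{equation*}
\lambda_{ik}=\frac1h\int_{t_k}^{t_{k+1}}\ell(\hat f_i-f)\,dt\in[0,M].
\end{equation*}

\emph{Step 2: the risk as a function of the output.} Fix $k$, and let $\theta=(y_\theta,f_\theta)\in\Theta_{t_k}$. Keep the actual input and the recorded $Y$ up to $t_k$. Continue $Y$ over the block by \eqref{eq:noise}, with output $y_\theta$ and a fresh Wiener process. Let $\rho_i(\theta)$ be the mean, over the fresh noise only, of the block average of $\ell(\hat f_i-f_\theta)$. On the event $G_k\in\F_{t_k}$ that the true segment $\theta_k=(y_k,f_k)$ belongs to $\Theta_{t_k}$, we have
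\begin{equation}\label{eq:risk}
\E[\lambda_{ik}\mid\F_{t_k}]=\rho_i(\theta_k).
\end{equation}

By the Cameron--Martin formula and Pinsker's inequality, the laws of the continuations for $\theta$ and $\theta'$ are within $\|y_\theta-y_{\theta'}\|_2/(2\sigma)$ in total variation. The function $\ell$ is $4R$-Lipschitz and takes values in $[0,M]$. Hence $|\rho_i(\theta)-\rho_i(\theta')|$ is at most $L_0$ times the left side of \eqref{eq:block}, and
\begin{equation*}
|\rho_i(\theta)-\rho_i(\theta')|\le\epsilon+L_0\Lambda\|\mu(y_\theta-y_{\theta'})\|.
\end{equation*}
No regularity of $\hat f_i$ is used here. Define on $\R^N$
\begin{equation*}
\psi_i(v)=\min\Big\{M,\inf_{\theta\in\Theta_{t_k}}\big(\rho_i(\theta)+L_0\Lambda\|v-\mu(y_\theta)\|\big)\Big\}.
\end{equation*}
The infimum may be taken over the dense sequence of Lemma~\ref{lem:cand}, so it is Borel in the data. The function $\psi_i$ is $L_0\Lambda$-Lipschitz, and for $\theta\in\Theta_{t_k}$,
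\begin{equation}\label{eq:ext}
\rho_i(\theta)-\epsilon\le\psi_i(\mu(y_\theta))\le\rho_i(\theta).
\end{equation}

\emph{Step 3: an observable loss.} Integrating the step functions of $\mu$ against $dY$ over the block gives
\begin{equation*}
Z_k=\mu(y_k)+\sigma\xi_k,
\end{equation*}
where $\xi_k$ is standard normal and independent of $\F_{t_k}$. With Lemma~\ref{lem:dec}, put $\hat\lambda_{ik}=\tilde\psi_i(Z_k)\in[-M',M']$. This number is determined by the data up to $t_{k+1}$. Both $\psi_i$ and $\mu(y_k)$ are $\F_{t_k}$-measurable, because the input belongs to the scenario. By \eqref{eq:risk}, \eqref{eq:ext} and Lemma~\ref{lem:dec}, the conditional means of $\hat\lambda_{ik}$ and $\lambda_{ik}$ differ by at most $2\epsilon$ on $G_k$. Off $G_k$, both lie in $[0,M]$. Since $M\delta\le\epsilon$,
\begin{equation}\label{eq:bias}
\E\max_i\big|\E[\hat\lambda_{ik}-\lambda_{ik}\mid\F_{t_k}]\big|\le3\epsilon.
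\end{equation}

\emph{Step 4: weights.} Put $\eta=2\epsilon/(M')^2$, and let $(\pi_{ik})_i$ be the probability vector proportional to $\exp(-\eta\sum_{j<k}\hat\lambda_{ij})$. For arbitrary losses in an interval of length $2M'$, the regret of these weights after $q$ rounds is at most $\eta^{-1}\log K+q\eta(M')^2/2$ \cite[Thm.~2.2]{cbl}. Thus, pathwise,
\begin{equation*}
\sum_{k<q}\sum_i\pi_{ik}\hat\lambda_{ik}\le\sum_{k<q}\hat\lambda_{\iota k}+q\epsilon+\frac{\log K}\eta.
\end{equation*}
Both $\pi_{ik}$ and $\iota$ are $\F_{t_k}$-measurable. Taking means and using \eqref{eq:bias} on each side gives
\begin{equation}\label{eq:hedge}
\E\sum_{k<q}\sum_i\pi_{ik}\lambda_{ik}\le\E\sum_{k<q}\lambda_{\iota k}+7q\epsilon+\frac{\log K}\eta.
\end{equation}

Set $\hat f=\sum_i\pi_{ik}\bar f_i$ on $[t_k+\tau,t_{k+1})$, and $\hat f=f_0$ elsewhere. This is an estimator, since $\pi_{ik}$ uses data up to $t_k$ only. Let $q$ be the number of complete blocks in $[a,b]$. On these blocks we apply convexity, \eqref{eq:clip} and \eqref{eq:hedge}. The first $\tau$ time units of each block add at most $\tau\sqrt\kappa\le\epsilon h$. The last, incomplete block adds at most $h(M+1)$. This proves the claim with $\Gamma=h(M+1+1/\eta)$. The bound on $\Gamma$ follows from Lemma~\ref{lem:cand}(c) and \eqref{eq:size}.\fin

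\begin{theorem}\label{th:main}\head{Universal Fault Estimator}
\begin{enumerate}
\item In Case G, Problem~\ref{pr} is solvable if and only if Assumption~\ref{as:id} holds.
\item In Case L, fix the matrices and $\alpha$, and let Assumption~\ref{as:det} hold. Problem~\ref{pr} is solvable for every admissible $g$ if and only if Assumption~\ref{as:id} holds.
\end{enumerate}
\end{theorem}
\pf \emph{Sufficiency.} Put $\epsilon_j=1/(j+1)$ and $\Gamma_j=\Gamma(j,\epsilon_j)(1+\log j)$. Choose $0=a_1<a_2<\cdots\to\infty$ with $a_j\ge j\sum_{k\le j}\Gamma_k$ for $j\ge2$. On $[a_j,a_{j+1})$, use the estimator of Proposition~\ref{prop:oracle} for the start time $a_j$, level $j$, accuracy $\epsilon_j$ and competitors $\hat f_1,\ldots,\hat f_j$. Project its value onto the ball of radius $je^t$ about the origin. At level $j$ we have $\|f(t)\|\le je^t$, so the projection preserves \eqref{eq:oracle}.

Fix $i$ and a scenario of level $r$. Because of the projection, the intervals with $j<\max\{i,r\}$ contribute a finite error. Let $\epsilon(t)=\epsilon_j$ on $[a_j,a_{j+1})$. For $T\in[a_j,a_{j+1})$, summing \eqref{eq:oracle} over the remaining intervals gives
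\begin{equation*}
T\J_T(\hat f)\le T\J_T(\hat f_i)+O(1)+\int_0^T\epsilon(t)dt+\frac Tj.
\end{equation*}
This is \eqref{eq:goal}.

\emph{Necessity.} Take two deterministic scenarios with the same $u,y$ and with faults $f,f'$. The signals $f$ and $f'$ are themselves estimators that ignore the data. An estimator that matches both has $\J_T\to0$ in both scenarios. The data have the same law in the two scenarios, so $f-f'$ has zero mean power by the triangle inequality. This settles Case G.

In Case L, let $(x,w,f)$ be a hidden solution as in Assumption~\ref{as:id}. Choose a Borel version of $w$ that satisfies the bound in \eqref{eq:diff} everywhere. The function
\begin{equation*}
g(v,u,t)=w(t)\,(Vx(t))^Tv/\|Vx(t)\|^2,
\end{equation*}
set to zero when $Vx(t)=0$, is admissible. For this $g$, both $(0,x,f)$ and $(0,0,0)$ are scenarios with zero output. Hence $f$ has zero mean power.\fin

\subsection{Optimal and Exact Reconstruction}

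Call a scenario \emph{stationary} if it is the restriction of a stationary process $(u,x,f)$ on $\R$ with $x,f$ bounded by a constant. Extend $W$ and \eqref{eq:noise} to negative times, and let $\mathcal D$ be the $\sigma$-field generated by $(u,Y)$ on $(-\infty,0]$. Then
\begin{equation*}
m^\star:=\E\big\|f(\tau)-\E[f(\tau)\mid\mathcal D]\big\|^2
\end{equation*}
is the error of the optimal nonlinear filter that knows the law of the scenario and the infinite past of the data.

Let $\mathsf H$ denote Shannon entropy. A stationary fault has \emph{zero Kolmogorov--Sinai entropy} if $\mathsf H(\xi_1,\ldots,\xi_j)=o(j)$ whenever $\xi_k$ is a fixed finite-valued Borel function of the segment $f(k-1+\cdot)|_{[0,1]}$. For nonstationary and unbounded faults we use a covering definition modeled on Katok's entropy formula \cite{katok}.

\begin{definition}\label{def:ent}\head{Zero Entropy}
A fault has zero entropy if there is a degree $q$ with the following property. For every $\delta>0$ and all large integers $H$, there are at most $e^{\delta H}$ continuous functions $\chi_i$ on $[0,H]$ such that
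\begin{equation*}
\limsup_{j\to\infty}\frac1j\sum_{k<j}\mathbb P(E_k)\le\delta.
\end{equation*}
Here $E_k$ is the event that $f(kH+\cdot)$ is not uniformly within $\delta$ of any $\chi_i$ plus a polynomial of degree at most $q$.
\end{definition}

By Taylor's formula, this class contains every fault with $f^{(k)}(t)\to0$ for some $k$, and so all polynomials. It contains the almost periodic faults, whose translates are totally bounded in the uniform norm. It is also closed under finite sums.

\begin{theorem}\label{th:opt}\head{Optimality without a Fault Model}
Let Assumptions~\ref{as:det} and~\ref{as:id} hold. There is an estimator $\hat f^\star$, depending only on the plant, $\sigma$ and $\tau$, with the following properties.
\begin{enumerate}
\item In every stationary scenario $\J_T(\hat f^\star)\to m^\star$, while every estimator has $\J_T\ge m^\star$.
\item In every scenario whose fault has zero entropy, $\J_T(\hat f^\star)\to0$.
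\item In a stationary scenario with $u$ independent of $f$, we have $m^\star=0$ if and only if $f$ has zero Kolmogorov--Sinai entropy.
\end{enumerate}
\end{theorem}
\pf We apply Theorem~\ref{th:main} to the union of two countable families.

\emph{1)} For rational $s_1,\ldots,s_k\ge0$, form the vector with entries $u(t-\tau-s_j)$ and $Y(t-\tau-s_j)-Y(t-\tau)$. Apply to it a function from a fixed countable, uniformly dense set of compactly supported continuous functions. Use the value zero until all entries are available. This is the first family.

In a stationary scenario, such functions of $u(-s_j)$ and $Y(-s_j)$ are dense among the square-integrable $\mathcal D$-measurable vectors. The limiting errors of the first family therefore have infimum $m^\star$. Conversely, any estimate at time $t$ is a function of the input and the increments of $Y$ before $t-\tau$. By stationarity its mean-square error is at least $m^\star$.

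\emph{2)} The second family is indexed by a level $r$, a rational $\epsilon\in(0,1)$, an integer $H>\tau$, and a finite set $\mathcal C$ of vector polynomials with rational coefficients. At each time $s=kH$, restart the estimator of Proposition~\ref{prop:oracle} with the competitors
\begin{equation*}
\hat f_v(t)=\big(P_s(t-s)+v(t-s)\big)\mathbf 1_{\{t\ge s+\tau\}},\qquad v\in\mathcal C,
\end{equation*}
and use it on $[s,s+H)$.

Fix a scenario of level $r$ whose fault has zero entropy, with $q\ge r$ without loss of generality. Fix $\epsilon$ and $\delta$. By \eqref{eq:coarse}, there is $c_\delta$ such that $f(s+\cdot)-P_s$ is bounded by $c_\delta H^r$ on $[0,H]$ with probability at least $1-\delta$. If also $E_k$ does not occur, this function is within $\delta$ of the set
\begin{equation*}
\{\chi_i+v:\ \deg v\le q,\ \|\chi_i+v\|_\infty\le c_\delta H^r+\delta\}.
\end{equation*}
This set lies in at most $e^{\delta H}$ affine spaces of dimension $(q+1)n_f$. By a volume bound, it has a $\delta$-net with at most $e^{2\delta H}$ elements when $H$ is large. Approximate each element within $\delta$ by a rational polynomial, and let $\mathcal C$ be the resulting set.

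Let $\iota$ be the member of $\mathcal C$ nearest to $f(s+\cdot)-P_s$. It is $\F_s$-measurable. Its distance is at most $3\delta$, except on events whose average probability is asymptotically at most $2\delta$. By \eqref{eq:oracle} and \eqref{eq:goal},
\begin{equation*}
\limsup_{T\to\infty}\J_T(\hat f^\star)\le\epsilon+9\delta^2+\Gamma(r,\epsilon)\Big(4\delta+\frac{1+\tau}H\Big).
\end{equation*}
Let $H\to\infty$, then $\delta\to0$, then $\epsilon\to0$.

\emph{3)} See Appendix~\ref{ap:ent}.\fin

\begin{remark}\head{Internal Models}
For vanishing average error in noise, a fault model is neither necessary nor sufficient. In Case L, part 2 covers any polynomial plus any Lipschitz almost periodic signal, with degree and frequencies unknown. It places no entropy restriction on the state or the input. By part 3, a stationary fault of positive entropy that is independent of the input leaves a positive error even when its generator is known exactly.
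\end{remark}

\subsection{The Price of Selection}

The convergence in Theorem~\ref{th:main} can be very slow. The next result shows that this is a property of the problem.

\begin{theorem}\label{th:rate}\head{Logarithmic Price}

\textup{1)} In Case L, let Assumption~\ref{as:det} and the frequency condition hold, and fix $r$. There are $c,\gamma>0$ such that, for every large $T$ and any $K\le e^{\sqrt T}$ estimators, some estimator $\hat f$ satisfies
\begin{equation*}
\J_T(\hat f)\le\min_i\J_T(\hat f_i)+c(\log T)^{-\gamma}
\end{equation*}
in every scenario of level $r$.

\textup{2)} The scalar plant
\begin{equation}\label{eq:scalar}
\dot x=-2x+|x|+f,\qquad y=x
\end{equation}
satisfies these hypotheses. There are $r$ and $c>0$ such that, for every large integer $T$, there are two estimators for which every estimator $\hat f$ satisfies
\begin{equation*}
\J_T(\hat f)\ge\min_{i=1,2}\J_T(\hat f_i)+c\Big(\frac{\log\log T}{\log T}\Big)^2
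\end{equation*}
in some scenario of level $r$.
\end{theorem}
\pf \emph{1)} Use Propositions~\ref{prop:freq} and~\ref{prop:oracle} on $[0,T]$, with $\epsilon$ defined by $\exp(c\epsilon^{-p})=T^{1/4}$.

\emph{2)} Here $S=V=\alpha=1$. Zero output forces $x=0$, then $w=0$, then $f=0$, both in \eqref{eq:diff} and in Definition~\ref{def:freq}. For the bound we use moment matching, as in \cite{lepski,cai}. By Bernstein's theorem \cite{bernstein}, the uniform distance on $[-1,1]$ from $|\theta|$ to the polynomials of degree at most $k$, $k\ge1$, is at least $c/k$. By duality, there are probability measures $\nu_1,\nu_2$ on $[-1,1]$ with equal moments up to order $k$, whose means of $|\theta|$ differ by at least $c/k$.

Fix a smooth $\beta\ge0$ supported in $(0,1)$ with $\|\beta\|_2=\sigma$. In scenario $i$, take $u=0$ and independent $\theta_j\sim\nu_i$. For $t\in[0,1]$ put
\begin{align*}
x(j+t)&=\theta_j\beta(t),\\
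f(j+t)&=\theta_j\dot\beta(t)+(2\theta_j-|\theta_j|)\beta(t).
\end{align*}
These functions solve \eqref{eq:scalar}. Their level $r$ and a bound $b$ on $|f|$ depend only on $\beta$. The means $m_i=\E_i\frac1T\int_0^Tf\,dt$ satisfy $|m_1-m_2|\ge c/k$.

On a unit interval, the likelihood ratio relative to pure noise is $e^{\theta Z-\theta^2/2}$, where $Z$ is standard normal under pure noise. Expanding in Hermite polynomials shows that the two mixture densities have squared $\mathcal L_2$ distance at most $\sum_{j>k}4/j!\le4/k!$. The laws of $Y|_{[0,T]}$ are therefore within $T/\sqrt{k!}$ in total variation. Take the least $k$ with $k!\ge T^4$. Then the distance is at most $1/T$, and $k\le c\log T/\log\log T$.

Let $\hat f_i(t)$ be the conditional mean of $f(t)$ in scenario $i$, given the data up to $t-\tau$. Let $\hat f$ be any estimator. We may assume $|\hat f|\le b$, since clipping reduces its error. With $U=\frac1T\int_0^T\hat f\,dt$, orthogonality and Jensen's inequality give, in scenario $i$,
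\begin{align*}
\J_T(\hat f)-\J_T(\hat f_i)&=\frac1T\E_i\int_0^T|\hat f-\hat f_i|^2dt\\
&\ge(\E_iU-m_i)^2.
\end{align*}
Since $|\E_1U-\E_2U|\le2b/T$, for large $T$ one of these two bounds is at least $\frac14(c/k-2b/T)^2$.\fin

\section{Examples}

\emph{The benchmark of \cite{source}.} The elastic-joint arm has motor velocity and angle $x_1,x_2$, and link velocity and angle $x_3,x_4$. Both angles are measured, and $Vx=x_4$. The fault acts either on the actuator or on the motor sensor. In a hidden solution $x_4=0$, so $w=0$ and $x_3=0$. The link equation gives $x_2=0$, and hence $x_1=0$ and $f=0$. The same computation verifies the frequency condition. Theorems~\ref{th:main}, \ref{th:opt} and the first part of Theorem~\ref{th:rate} therefore apply for every $\alpha$. In particular, the average error of $\hat f^\star$ tends to zero, for every $\sigma$, for the sinusoidal fault simulated in \cite{source}.

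\emph{A non-minimum-phase plant.} Consider
\begin{equation*}
\dot x=-x+g(x,u,t)+2f,\qquad y=x-f,
\end{equation*}
whose linear part has a zero at $1$. Hidden solutions satisfy $f=x$ and $\dot x=x+w$, so Assumption~\ref{as:det} holds. For $\alpha<1$ the frequency condition holds, because $|\mathrm i\omega-1|>\alpha$. For $\alpha\ge1$, the constants $x=f=1$, $w=-1$ form a hidden solution. Problem~\ref{pr} is thus solvable for every admissible $g$ exactly when $\alpha<1$.

\section{Conclusion}

For two classes of known nonlinear plants in white sensor noise, we have shown that noise-free identifiability is the exact condition for universal fault reconstruction. Under it, knowing the law of a bounded stationary regime gives no asymptotic advantage in time-averaged mean-square error, and faults of zero entropy are reconstructed with vanishing average error. A correct fault model can still matter greatly on finite horizons, since the price of choosing between just two estimators may decay only logarithmically. Inputs computed from the noisy measurements, uncertain plants, and the exact exponent in Theorem~\ref{th:rate} are not covered by these results.

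\appendix

\subsection{Proof of Proposition~\ref{prop:freq}}\label{ap:freq}

For complex $(\mathsf x,\mathsf w,\mathsf f)$, put
\begin{equation*}
\mathsf z=\text{col}[(\mathrm i\omega I-A)\mathsf x-S\mathsf w-F_x\mathsf f,\ C\mathsf x+F_y\mathsf f].
\end{equation*}
The form $Q=\|\mathsf w\|^2-\alpha^2\|V\mathsf x\|^2$ is positive definite on the subspace $\mathsf z=0$. By Finsler's lemma, $Q+\beta\|\mathsf z\|^2$ is positive definite for large $\beta$, and this persists for nearby $\omega$. By compactness, for each $\Omega\ge1$ there is a least $\beta=\beta(\Omega)\ge1$ such that
\begin{equation}\label{eq:finsler}
Q\ge\beta^{-1}\|\mathsf f\|^2-\beta\|\mathsf z\|^2\quad\text{whenever }|\omega|\le\Omega.
\end{equation}
The function $\beta(\Omega)$ is nondecreasing, and it is semialgebraic by the Tarski--Seidenberg theorem. Semialgebraic functions of one variable grow at most polynomially \cite[Sec.~2.6]{bcr}. Hence $\beta(\Omega)\le c\Omega^p$.

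Let $\chi$ vanish outside $[0,h]$, equal one on $[1,h-1]$, and be linear on the two remaining intervals. Now let $\mathsf x,\mathsf w,\mathsf f$ be the unitary Fourier transforms of $\chi x,\chi w,\chi f$. Then $\mathsf z$ is the transform of $\text{col}[\dot\chi x,\chi(Cx+F_yf)]$. Put $b_1=b+\|Cx+F_yf\|_2$. Since $\|\dot x\|\le cb$, Plancherel's theorem gives
\begin{gather*}
\int Q\,d\omega\le0,\qquad\int\|\mathsf z\|^2d\omega\le cb_1^2,\\
\int_{|\omega|>\Omega}\big(\|\mathsf x\|^2+\|\mathsf f\|^2\big)d\omega\le cb_1^2h/\Omega^2.
\end{gather*}
Take $\Omega_1\ge\Omega$. Use \eqref{eq:finsler} with $\beta(\Omega)$ for $|\omega|\le\Omega$, and with $\beta(\Omega_1)$ for $\Omega<|\omega|\le\Omega_1$. Use $Q\ge-c\|\mathsf x\|^2$ elsewhere. This yields
\begin{equation*}
\int_{|\omega|\le\Omega}\|\mathsf f\|^2d\omega\le cb_1^2\Omega^p\big(\Omega_1^p+h/\Omega_1^2\big).
\end{equation*}
Adding the high frequencies and the two end intervals,
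\begin{equation*}
\frac{\|f\|_2^2}h\le cb_1^2\Big(\frac{\Omega^p\Omega_1^p}h+\frac{\Omega^p}{\Omega_1^2}+\frac1{\Omega^2}+\frac1h\Big).
\end{equation*}
Choose $\gamma=1/(p^2+2p+2)$, $\Omega=h^\gamma$ and $\Omega_1=\Omega^{p+1}$. Each of the four terms is then at most $h^{-2\gamma}$.\fin

\subsection{Proof of Lemma~\ref{lem:cand}}\label{ap:cand}

We use differential inclusions of the form
\begin{equation}\label{eq:incl}
\dot e=\bar Ae+\bar Sw+d,\qquad\|w\|\le\alpha\|\bar Ve\|,
\end{equation}
with output $\bar Ce$. When $d$ ranges over a compact convex set, the right side is compact, convex, continuous in $e$, and of linear growth. Solutions with bounded initial values therefore have subsequences that converge, locally uniformly, to solutions \cite{aubin}. Call a solution \emph{quiet} if $d\equiv0$ and $\bar Ce\equiv0$.

\begin{lemma}\label{lem:ioss}\head{Uniform Detectability}
Suppose that every quiet solution on $\R^+$ tends to zero. There are $T_1,\Lambda_1>0$ and a sampler $\mu_1$ such that every solution on $[0,T_1]$ satisfies
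\begin{equation}\label{eq:ioss}
\|e(T_1)\|\le\tfrac13\|e(0)\|+\Lambda_1\big(\|\mu_1(\bar Ce)\|+\|d\|_\infty\big).
\end{equation}
On any interval $[0,T]$, with $c$ independent of $T$ and for $j\in\{2,\infty\}$,
\begin{equation}\label{eq:sup}
\|e\|_\infty\le c\big(\|e(0)\|+\|d\|_\infty+\|\bar Ce\|_j\big).
\end{equation}
\end{lemma}
\pf There is $T_0$ such that every quiet solution on $[0,T_0]$ falls to half its initial norm at some time. Otherwise, a limit of normalized counterexamples would be a quiet solution on $\R^+$ with $\|e\|\ge1/2$. Repeat the halving until less than $T_0$ time remains, and then apply Gronwall's inequality. This gives $\|e(T)\|\le c2^{-T/T_0}\|e(0)\|$ for quiet solutions on $[0,T]$. Fix $T_1$ for which this factor is at most $1/4$.

Suppose that \eqref{eq:ioss} fails with $\Lambda_1=j$ and $\mu_1=\mu^{(j)}$ for every $j$. Normalize the counterexamples by $\|e_j(T_1)\|=1$. Then $\|e_j(0)\|\le3$, $\|d_j\|_\infty\le1/j$ and $\|\mu^{(j)}(\bar Ce_j)\|\le1/j$. A limit is quiet and has $\|e(T_1)\|=1>\|e(0)\|/4$, a contradiction. Iterating \eqref{eq:ioss}, with Gronwall's inequality between multiples of $T_1$, gives \eqref{eq:sup}.\fin

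\emph{Step 1: the augmented model in Case L.} We use the ultra-local model of \cite{source} with a disturbance in every integrator:
\begin{equation*}
f=\zeta_1,\qquad\dot\zeta_i=\zeta_{i+1}+d_i\ \ (i\le r),\qquad\zeta_{r+1}=0.
\end{equation*}
Put $x_a=\text{col}[x,\zeta_1,\ldots,\zeta_r]$. A scenario of level $r$ solves the augmented model with $\|d\|_\infty\le r$ and $\|x_a(0)\|\le r$. To see this, take $\zeta_i=f^{(i-1)}$ for $i\le k$ and $\zeta_i=0$ for $i>k$. Differences of augmented solutions with a common input satisfy an inclusion \eqref{eq:incl}, which we call the augmented inclusion.

Its quiet solutions are hidden solutions with a polynomial fault. Suppose that such a fault is nonzero, of degree $j$. By Assumption~\ref{as:det}, Lemma~\ref{lem:ioss} applies to $(A,S,V,C)$. With $d=F_xf$ and $Cx=-F_yf$, the bound \eqref{eq:sup} gives $\|x(t)\|=O((1+t)^j)$. Along a sequence $s\to\infty$, the functions $s^{-j}(x,f)(s+\cdot)$ thus converge to a bounded hidden solution with a nonzero constant fault. This contradicts Assumption~\ref{as:id}. Hence $f\equiv0$ and $x\to0$, so Lemma~\ref{lem:ioss} applies to the augmented inclusion.

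\emph{Step 2: part (a).} In Case G take $P_s=0$. In Case L we use a moving-horizon estimate, with a standard stability argument \cite{rawlings}. Put $z(0)=0$ and $s_k=kT_1$. On $[s_k,s_{k+1})$, let $z$ follow the augmented model with $d=0$.

Let $y_\xi$ be the output of that model on this interval from the initial state $\xi$. Let $Z_k$ be obtained by integrating the step functions of $\mu_1$ against $dY$. In a fixed enumeration, choose the first rational $\xi$ at which
\begin{equation*}
Q_k(\xi)=\tfrac13\|\xi-z(s_k)\|+\Lambda_1\|\mu_1(y_\xi)-Z_k\|
\end{equation*}
is less than its infimum plus one. Let $z(s_{k+1})$ be the final state of the solution from $\xi$.

Write $\varepsilon_k=\|z(s_k)-x_a(s_k)\|$ and $n_k=\|Z_k-\mu_1(y)\|$. By \eqref{eq:ioss},
\begin{equation*}
\varepsilon_{k+1}\le Q_k(\xi)+\tfrac13\varepsilon_k+\Lambda_1(n_k+r).
\end{equation*}
By the choice of $\xi$ and Gronwall's inequality,
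\begin{equation*}
Q_k(\xi)\le Q_k(x_a(s_k))+1\le\tfrac13\varepsilon_k+\Lambda_1n_k+c.
\end{equation*}
Hence $\varepsilon_{k+1}\le\frac23\varepsilon_k+2\Lambda_1n_k+c$. Each $n_k$ is the norm of a centered Gaussian vector with covariance $\sigma^2I$. Minkowski's and Gronwall's inequalities now give
\begin{equation}\label{eq:moment}
\sup_{s\ge0}\E\|z(s)-x_a(s)\|^4\le c.
\end{equation}
Put $P_s(t)=\sum_{i=1}^r\hat\zeta_i(s)t^{i-1}/(i-1)!$, where the $\hat\zeta_i$ are the fault components of $z$. Integrating the chain and using \eqref{eq:moment} gives \eqref{eq:coarse}.

\emph{Step 3: the sets in part (b).} In Case G, let $\Theta_s$ consist of the pairs $(y,f)$ of all solutions on $[0,h]$ that have input $u(s+\cdot)$ and obey the bounds of level $r$. By the Arzel\`a--Ascoli theorem, $\Theta_s$ is a section of a fixed compact set, so it has a dense sequence of Borel selections. Let $\mathcal K_h$ be the compact set of pairs of solutions on $[0,h]$ that obey these bounds and have a common input.

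In Case L, use \eqref{eq:moment} to choose $R_1=c\delta^{-1/4}\ge r$ such that $\|z(s)-x_a(s)\|\le R_1$ with probability at least $1-\delta$. Let $\Theta_s$ consist of the pairs $(y,f)$ generated by the augmented model on $[s,s+h]$ with the actual input, an initial state within $R_1$ of $z(s)$, and $\|d\|_\infty\le r$. Rational offsets from $z(s)$ and rational step functions $d$ give the dense sequence. Let $\mathcal K_h$ be the compact set of solutions of the augmented inclusion on $[0,h]$ with $\|e(0)\|\le2R_1$ and $\|d\|_\infty\le2r$.

\emph{Step 4: inequality \eqref{eq:block}.} In both cases an element of $\mathcal K_h$ has a fault difference $\tilde f$ and an output difference $\tilde y$, and it suffices to prove \eqref{eq:block} for these. The elements with $\tilde y\equiv0$ are bounded and Lipschitz, uniformly in $h$. In Case L this follows from \eqref{eq:sup}. We claim that, for large $h$, they all satisfy $\int_0^h\|\tilde f\|dt<\delta h/2$.

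Otherwise take counterexamples with $h_j\to\infty$, and let $s_j$ minimize
\begin{equation*}
I_j(s)=\int_0^s\big(\|\tilde f_j\|-\delta/4\big)dt
\end{equation*}
on $[0,h_j]$. We have $I_j(s_j)\le0$ and $I_j(h_j)\ge\delta h_j/4$, and the $I_j$ are uniformly Lipschitz. Hence $h_j-s_j\to\infty$. Shift the counterexamples by $s_j$ and pass to a locally uniform limit on $\R^+$. The limit is bounded and Lipschitz, has $\tilde y\equiv0$, and satisfies $\int_0^t\|\tilde f\|\ge\delta t/4$ for all $t$. By the Cauchy--Schwarz inequality, this contradicts Assumption~\ref{as:id}.

Fix such an $h\ge1/\delta$. The subset of $\mathcal K_h$ on which the left side of \eqref{eq:block} is at least $\delta$ is compact, and it contains no element with $\tilde y\equiv0$. It is covered by the increasing open sets $\{\mu^{(j)}(\tilde y)\ne0\}$. For some $\mu=\mu^{(j)}$, the quantity $\|\mu(\tilde y)\|$ is therefore bounded away from zero on this subset. The left side of \eqref{eq:block} is bounded on $\mathcal K_h$, so a sufficiently large $\Lambda$ works.

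\emph{Step 5: part (c).} By \eqref{eq:sup}, every element of $\mathcal K_h$ has $\|e\|_\infty+\|\dot e\|_\infty\le c(R_1+\|\tilde y\|_2)$. Let $\mu$ use, in each output channel, the normalized indicators of $N/m$ equal subintervals. Proposition~\ref{prop:freq} and approximation by step functions give
\begin{align*}
\frac1h\int_0^h\|\tilde f\|dt&\le ch^{-\gamma}(R_1+\|\tilde y\|_2),\\
\|\tilde y\|_2&\le\|\mu(\tilde y)\|+ch^{3/2}N^{-1}(R_1+\|\tilde y\|_2).
\end{align*}
Choose $h\ge2/\delta$ and then $N$, both polynomial in $1/\delta$, so that $ch^{-\gamma}$ and $ch^{3/2}N^{-1}$ are at most $\delta/(4R_1)$. Then $\|\tilde y\|_2\le\frac43\|\mu(\tilde y)\|+\delta/3$, and \eqref{eq:block} holds with $\Lambda=2$.\fin

\subsection{Proof of Theorem~\ref{th:opt}, Part 3}\label{ap:ent}

Write $\xi_1^j=(\xi_1,\ldots,\xi_j)$. Suppose first that the Kolmogorov--Sinai entropy is zero. The unit segments of $f$ are uniformly bounded and have a uniformly bounded derivative of order at most $r$, so they lie in a compact set. Let $\xi_k$ record the cell of the $k$th segment in a finite Borel partition of this set into cells of diameter at most $\delta$. By Markov's inequality, the values of $\xi_1^H$ that have probability at least $\exp(-\mathsf H(\xi_1^H)/\delta)$ carry total probability at least $1-\delta$. There are $e^{o(H)}$ such values. Choosing one path for each verifies Definition~\ref{def:ent}. Parts 1 and 2 then give $m^\star=0$.

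Conversely, let $m^\star=0$, and let $\xi_k$ be any finite quantization of the unit segments of $f$. Let $Y_k$ be the increment path of $Y$ on $[k-1,k]$. Let $G$ consist of the entire input $u$ and all $Y_k$ with $k\le0$. By stationarity and continuity of $f$, the variable $\xi_0$ is almost surely a function of $G$. Likewise, $\xi_1^j=\varphi(G,Y_1^j)$ almost surely, for some Borel $\varphi$.

Let $\mathbb W_j$ be the law of $Y_1^j$ under pure noise. Given $\F_0$ and the noise before time zero, $G$ and $\xi_1^j$ are fixed, and the law of $Y_1^j$ is equivalent to $\mathbb W_j$ by the Cameron--Martin theorem. By Fubini's theorem, there is a fixed path $v$ with $\xi_1^j=\varphi(G,v)$ almost surely. Thus $\xi_1^j$ is a function of $G$ alone.

For a random element $U$, let $D_j(U)$ be the mean relative entropy, with respect to $\mathbb W_j$, of the conditional law of $Y_1^j$ given $U$. By convexity, further conditioning can only increase this quantity. In particular, $D_1(G)\le\E\|y(0)\|^2/(2\sigma^2)<\infty$. The chain rule and stationarity give
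\begin{equation*}
D_j(G)=jD_1(G),\qquad D_j(u)=\sum_{k=0}^{j-1}D_1(u,Y_{1-k}^0).
\end{equation*}
By martingale convergence and lower semicontinuity of relative entropy, $D_1(u,Y_{1-k}^0)\uparrow D_1(G)$. The conditional mutual information therefore satisfies
\begin{align*}
I(\xi_1^j;Y_1^j\mid u)&=D_j(u,\xi_1^j)-D_j(u)\\
&\le D_j(G)-D_j(u)=o(j).
\end{align*}
Moreover, $\mathsf H(\xi_0\mid u,Y_{1-k}^0)\downarrow\mathsf H(\xi_0\mid G)=0$, so
\begin{equation*}
\mathsf H(\xi_1^j\mid u,Y_1^j)\le\sum_{k=1}^j\mathsf H(\xi_0\mid u,Y_{1-k}^0)=o(j).
\end{equation*}
Adding the two estimates and using the independence of $u$ and $f$ gives $\mathsf H(\xi_1^j)=\mathsf H(\xi_1^j\mid u)=o(j)$.\fin

\end{document}
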